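# Provable Skill Hierarchies Without Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for hierarchical reinforcement learning (HRL) usually assume that a good hierarchy is built into the environment, for instance through bottlenecks joined by nearly deterministic skills. We show that good hierarchies exist without such structure. Suppose that the outcome of a random transition can be exchanged for any other outcome in expected time $\sigma$, and that travel times are comparable in both directions. For fixed $k$ and $\epsilon$, every such MDP with $S$ states has a library of options with at most $kS^{1+1/k}$ table entries in total. With this library, every goal is reached within a factor $1+\epsilon$ of the optimal expected time, using $\sigma^2\,\mathrm{polylog}(\sigma S)$ high-level decisions, whatever the diameter. The subgoals are drawn at random. The library can be learned from $\tilde O(SA\sigma^2/\epsilon^2)$ reward-free samples, and it remains near-optimal on downstream tasks that add arbitrary exits. The existence result extends to continuous spaces. The factor $\sigma^2$ is optimal even for libraries of nearly quadratic size, and neither of our two conditions can be dropped.

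## 1 Introduction

Long horizons are a basic obstacle in reinforcement learning (RL). Hierarchical RL addresses them by storing skills, so that one decision commits the agent to many steps. A useful skill library must be small, leave few decisions to the high level, and lose little against the optimal policy. These demands conflict. An agent without skills may need as many decisions as there are states. An agent that stores a policy for every goal needs one decision, but its tables have $S^2$ entries.

Practical methods look for a middle ground through subgoals. Some search for bottleneck states (McGovern and Barto, 2001). Others train a goal-conditioned controller and plan over waypoints (Nachum et al., 2018; Eysenbach et al., 2019). The usual justification is that a shortest path splits into shorter ones. This argument fails under stochastic dynamics, where an optimal policy need not pass through any particular intermediate state.

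Theoretical work has mostly assumed that a good decomposition exists. Chua, Lei and Lee (2021) give a tractable algorithm that recovers a hierarchy from meta-training tasks. Their environments consist of clusters joined by a few exits. Their downstream guarantee needs expected travel times to be close to the luckiest possible ones, so on a slippery grid it allows a constant fraction of the travel time to be lost. A more basic question remains: *which stochastic environments have a good hierarchy at all, and how can one be found?*

We identify a broad class, which we call *recoverable* MDPs. It has two parameters. The first, $\sigma$, is the time needed to correct one random outcome. The second, $\rho$, measures the asymmetry of travel times. Nothing is assumed about bottlenecks, dimension or repeated structure. Our results are the following.

1. **Every recoverable MDP has a near-optimal hierarchy.** A $k$-level library of size $kS^{1+1/k}$ reaches all goals $(1+\epsilon)$-optimally. It needs $\sigma^2\,\mathrm{polylog}(\sigma S)$ decisions when $k,\rho,\epsilon$ are fixed. Value iteration with this library needs the same number of sweeps.

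2. **A tractable, reward-free learning algorithm.** The library can be learned in polynomial time from $\tilde O(k^2\sigma^2/\epsilon^2)$ samples per state-action pair. The diameter enters only through a logarithm.

3. **Guarantees on downstream tasks.** The library is $(1+3\epsilon)$-optimal on every task obtained by adding exits with arbitrary locations, costs and dynamics. We also determine the worst-case cost of the standard hierarchy with one option per exit. It is $\Theta(\sigma\sqrt{W\log M})$ per cluster crossed, where $W$ is the crossing time and $M$ is the number of exits.

4. **Lower bounds.** In the worst case, $\Omega(\sigma^2)$ decisions are necessary even with $S^2/\sigma^2$ table entries. Without a bound on $\rho$, polynomially many decisions are necessary even for deterministic dynamics.

## 2 Related Work

We use the options framework of Sutton et al. (1999). Learning with options has been analyzed by Brunskill and Li (2014), Fruit and Lazaric (2017) and Drappo et al. (2024). Jinnai et al. (2019) show that finding the fewest options that achieve a given planning time is hard, even approximately. We bound how small a library can always be made. Multi-goal learning results, such as that of Cai et al. (2022), output a full policy for each goal.

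Hauskrecht et al. (1998), Parr (1998) and Wen et al. (2020) obtain near-optimal hierarchies by solving each cluster for a net of exit values. The size of this net is in general exponential in the number of exits. Landmark methods go back to Kaelbling (1993). The multi-level "airports" of Moore et al. (1999) are close in spirit to our library and were evaluated empirically. Mann et al. (2015) analyze landmark options in terms of the error of a deterministic relaxation. Divide-and-conquer value learning (Jurgenson et al., 2020; Park et al., 2025) is derived for deterministic dynamics.

Our construction draws on graph algorithms. The landmark levels and their size bound are due to Thorup and Zwick (2005). Our recursion adapts the analysis of near-additive spanners (Elkin and Peleg, 2004; Thorup and Zwick, 2006) and hopsets (Cohen, 2000; Elkin and Neiman, 2019; Huang and Pettie, 2019). Those results concern graphs and count a shortcut as a single edge. An MDP has no shortest paths to split, and we charge each skill for its entire feedback policy. Approximate splitting of a stochastic control problem also appears in the homogenization of viscous Hamilton–Jacobi equations (Armstrong and Cardaliaguet, 2015).

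The closest work in its aims is that of Chua et al. (2021), whose model of clusters and exits we adapt. They also detect which actions vary between tasks, a problem we do not treat.

## 3 Notation

An MDP has $S\ge2$ states, at most $A$ actions at each state, and dynamics $\mathbb P$. Each action takes one unit of time. The *outcomes* of $(s,a)$ are the states in the support of $\mathbb P(\cdot\mid s,a)$. We write $\mathbb Pf(s,a)$ for the mean of $f$ at the next state.

Let $d(s,g)$ be the least expected time to reach $g$ from $s$. We assume that the diameter $D=\max_{s,g}d(s,g)$ is finite. The function $d$ satisfies the triangle inequality, and

$$d(s,g)\le 1+\mathbb P d(\cdot,g)(s,a)\quad\text{for all }s,a,g. \tag{1}$$

Equality holds when $s\ne g$ and $a=\pi_g(s)$, where $\pi_g$ is an optimal policy for $g$. For a set $\mathcal L$ we put $d(s,\mathcal L)=\min_{w\in\mathcal L}d(s,w)$, with $d(s,\emptyset)=\infty$.

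We use one standard fact (Bertsekas and Tsitsiklis, 1991). Suppose a finite MDP has positive costs and a target that is reachable from every state. Then the optimal cost is the unique solution of the Bellman equation, and a stationary deterministic policy attains it.

Logarithms are natural unless marked otherwise, and $\tilde O$ hides logarithmic factors.

## 4 Setting

**Definition 4.1 (Recoverability).** For $\rho,\sigma\ge1$, an MDP is *$(\rho,\sigma)$-recoverable* if

- **(a)** $d(y,y')\le\sigma$ whenever $y$ and $y'$ are outcomes of the same state-action pair, and
- **(b)** $d(v,u)\le\rho\,\big(d(u,v)+\sigma^2\big)$ for all states $u,v$.

Condition (a) limits the consequences of a single random event. Such events may still occur at every step. It also gives $d(s,y)\le1+\sigma$ for every possible transition $s\to y$, and hence $D\le2\sigma S$. Condition (b) asks for rough symmetry, and only at time scales above $\sigma^2$.

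**Example 4.2 (Slippery mazes).** Take any connected undirected graph. An action names a neighbor and succeeds with probability at least $1-\alpha>1/2$. Otherwise the agent stays put or slips to another neighbor, according to any fixed law. Moving toward a goal reduces the graph distance by at least $1-2\alpha$ per step in expectation. Hence we may take $\rho=1/(1-2\alpha)$ and $\sigma=2\rho$.

**Example 4.3 (Undoable dynamics).** Suppose that every possible transition has probability at least $\alpha$ and can be undone in expected time at most $b$. Undoing a path one step at a time gives $\rho=b$. Retrying an action until the desired outcome occurs gives $\sigma=b+(1+b)/\alpha$.

**Connections to the Options Framework.** An *option* is a set of states, called its domain, together with an action at each of them. It may be started anywhere in its domain, and it runs until the agent leaves the domain. The *size* of a library is the sum of the sizes of its domains. This is both the number of table entries and the number of state-option pairs offered to the high level.

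Whenever no option is running, a *high-level policy* makes a *decision*: it starts an option or plays one primitive action. Every step that is not supplied by the library therefore costs a decision.

**Definition 4.4 (Effective horizon).** A library has *$\epsilon$-effective horizon* at most $h$ if the following holds for all $s,g$. Some high-level policy takes the agent from $s$ to $g$, with no option left running, in expected time at most $(1+\epsilon)d(s,g)$ and with at most $h$ decisions in expectation.

**Query Model.** During meta-training the learner samples next states from $\mathbb P(\cdot\mid s,a)$ and sees no rewards. A simulator is not essential. Tarbouriech et al. (2021) show that, in any unknown MDP of diameter $D$, a prescribed collection of $B$ samples can be gathered with high probability along one trajectory of length $\tilde O(BD+D^{3/2}S^2A)$.

## 5 Meta-Training Analysis

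### 5.1 Finding Waypoints Under Noise

In a general MDP, a long task may have no useful intermediate goal. Suppose that the first step sends the agent at random into one of many long one-way corridors, all of which lead to $g$. Then $g$ is easy to reach, but any specified midpoint is very expensive.

Condition (a) rules this out.

**Lemma 5.1 (Waypoints).** *Assume condition (a). Let $0<\theta\le1/4$ and $\lambda=c_0\sigma^2\theta^{-1}\log(SD\sigma/\theta)$, where $c_0$ is an absolute constant. For all states $u,v$ and all integers $m\ge1$, there are states $u=y_0,y_1,\dots,y_m=v$ such that*

$$d(y_j,y_{j+1})\le\Big(1+\frac\theta2\Big)\frac{d(u,v)}m+4\lambda\qquad(0\le j<m).$$

The reason is that luck accumulates slowly. By (1), the distance to any fixed state falls by at most one per step in expectation. By (a), its fluctuation over $t$ steps is of order $\sigma\sqrt t$. A union bound covers all states, including the one where the trajectory happens to end. So with high probability, the state reached after $t$ steps could have been reached *on purpose* in expected time $t+\tilde O(\sigma\sqrt t)$.

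Taking $m=\lfloor\theta d(u,v)/8\lambda\rfloor$ for distant pairs has a notable consequence. Keep only the distances up to $20\lambda/\theta$ and treat them as edge lengths in a deterministic graph. Shortest paths in this graph give all of $d$ within a factor $1+\theta$. Divide-and-conquer value learning is therefore approximately correct under noise, once the short distances are known.

### 5.2 Algorithm Outline

The algorithm takes a number of levels $k$ and a sample size $N$.

**Phase I: Estimating distances.** Sample each state-action pair $N$ times. Compute the optimal travel times $\hat d$ and the optimal goal-reaching policies of the empirical MDP. If the dynamics are known, use $\hat d=d$.

**Phase II: Sampling landmarks.** Let $\mathcal L_0$ contain all states. For $1\le i<k$, form $\mathcal L_i$ by keeping each member of $\mathcal L_{i-1}$ independently with probability $S^{-1/k}$. Let $\mathcal L_k=\emptyset$.

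**Phase III: Restricting skills.** For each $w\in\mathcal L_i\setminus\mathcal L_{i+1}$, store the policy for reaching $w$ only on

$$\mathrm{dom}(w)=\{s\ne w:\ \hat d(s,w)<\hat d(s,\mathcal L_{i+1})\}.$$

Thus a state stores directions to a landmark only if that landmark is closer than every landmark of a higher level. All three phases take polynomial time.

### 5.3 Meta-Training Guarantee

For $0<\epsilon\le1$ and a sufficiently large absolute constant $c$, define

$$H_{\mathrm{eff}}=\frac{\sigma^2}{\epsilon^2}\left(\frac{c\,\rho\,k}{\epsilon}\log\frac{4kSD\sigma}{\epsilon}\right)^{k}. \tag{2}$$

**Theorem 5.2 (Existence).** *In every $(\rho,\sigma)$-recoverable MDP, the library built from the true distances has expected size at most $kS^{1+1/k}$. For every draw of the landmarks and every $\epsilon\in(0,1]$, its $\epsilon$-effective horizon is at most $H_{\mathrm{eff}}$.*

For example, fix a slip probability $\alpha<1/2$. Then every slippery maze has a library of size $O(S^{1.01})$ that reaches all goals within one percent of the optimal time, using polylogarithmically many decisions. Taking $k\approx\sqrt{\log S}$ gives size $S^{1+o(1)}$ and effective horizon $S^{o(1)}$.

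The reduction carries over to planning. Store $d(s,w)$ with each table entry. Given a goal $g$, let $V_0$ equal $0$ at $g$ and $D$ elsewhere, and iterate

$$V_{n+1}(s)=\min\Big\{V_n(s),\ \ \min_a\big[1+\mathbb PV_n(s,a)\big],\ \ \min_{w:\,s\in\mathrm{dom}(w)}\big[d(s,w)+V_n(w)\big]\Big\}.$$

**Corollary 5.3 (Planning).** *For every $g$, every $n\ge H_{\mathrm{eff}}$ and every $s$, we have $d(s,g)\le V_n(s)\le(1+\epsilon)d(s,g)$.*

Each sweep takes time linear in the sizes of the model and the library. Without options, value iteration can need $\Omega(D)$ sweeps.

**Theorem 5.4 (Learning).** *Run the algorithm in a $(\rho,\sigma)$-recoverable MDP with*

$$N\ge c\,\frac{k^2\sigma^2}{\epsilon^2}\log\frac{2kSAD}{\epsilon p}.$$

*With probability at least $1-p$, the learned library has $\epsilon$-effective horizon at most $H_{\mathrm{eff}}$ in the true MDP. Its expected size is at most $kS^{1+1/k}$.*

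For the last statement, let the state and action spaces be arbitrary, and partition the states into $S$ cells. Let $f_w(s)\le D$ be the least expected time to enter cell $w$. Assume that $f_w$ is measurable and satisfies the Bellman equation with a measurable minimizer. For cells $u,w$, put $d(u,w)=\sup_{s\in u}f_w(s)$.

**Theorem 5.5 (Continuous spaces).** *Suppose that each $f_w$ varies by at most $\sigma$ within each cell and is sub-Gaussian with variance proxy $\sigma^2$ under each transition. Suppose also that $d$ satisfies condition (b). Then Theorem 5.2 holds with cells in place of states, where size counts cell-option pairs.*

The sub-Gaussian condition holds, for instance, for Lipschitz travel times and additive Gaussian noise. The process on cells need not be Markov. All results of this section are proved in Appendix A.

## 6 Meta-Test Analysis

### 6.1 Assumptions

We use a total-cost version of the model of Chua et al. (2021).

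**Assumption 6.1 (Downstream tasks).** The shared environment is a disjoint union of *clusters*, each of which is a $(\rho,\sigma)$-recoverable MDP. A task specifies a start state and adds further state-action pairs, called *exits*. Each exit has an arbitrary positive cost and an arbitrary transition law over all states and a terminal state $\ominus$. Shared actions cost one. The state $\ominus$ is reachable from every state, and the objective is the expected cost of reaching it.

Exits can represent gates, irreversible gambles, or goals with different payoffs. Their locations may change from task to task.

Fix an optimal stationary deterministic policy for the task, with cost $V^*$. Suppose that in expectation it uses $n^*$ exits and $n^*W$ shared actions. Thus $W$ is the average time spent crossing a cluster. Let $M$ be the largest number of exits in a cluster. In (2), take $S$ to be the total number of states and $D$ to be the largest cluster diameter.

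### 6.2 Meta-Test Guarantee

A *committing* policy chooses an exit at the start and after each use of an exit. It then travels there using shared actions and takes that exit. This is the hierarchy with one option per exit.

**Theorem 6.2.** *Under Assumption 6.1, the following hold for every task.*

- **(a)** *Suppose each cluster has a library with $\epsilon$-effective horizon at most $H_{\mathrm{eff}}$. Then some high-level policy has cost at most $(1+3\epsilon)V^*$ and makes at most $n^*(H_{\mathrm{eff}}+1)$ decisions in expectation.*
- **(b)** *Some committing policy has cost at most $V^*+n^*\sigma\sqrt{\tfrac12W\log M}$, whatever the value of $\rho$.*

A learner that competes with committing policies therefore incurs its own regret, plus the gap in (b) in each episode. The corresponding term in the finite-horizon bound of Chua et al. is at least $\gamma$ times the cluster width for each cluster crossed. Here $1+\gamma$ bounds the ratio of expected to luckiest travel time, so $\gamma$ is a positive constant on a slippery grid. Part (b) shows that the relative loss in fact vanishes as $W$ grows past $\sigma^2\log M$. This rate cannot be improved.

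**Proposition 6.3.** *For every $\sigma\ge1$, every integer $m\ge1$ and every odd $w\ge1$, there is a task with $M=2^m$, $W=mw+1$ and $n^*=1$ on which every committing policy has cost at least $V^*+\Omega(\sigma\sqrt{W\log M})$.*

**When does a hierarchy help?** Theorem 5.2 removes the part of the horizon that comes from distance and leaves a part, $\sigma^2$, that comes from noise. In general the second part cannot be removed. The following bounds apply to arbitrary options, whether or not they aim at subgoals.

**Theorem 6.4.**

- **(a)** *Let $\sigma=12q$ for an integer $q\ge2$. For infinitely many $S$, there is a $(1,\sigma)$-recoverable MDP in which every library of size at most $S^2/\sigma^2$ has $\frac1{80}$-effective horizon $\Omega(\sigma^2)$.*
- **(b)** *For infinitely many $S$, there is a deterministic MDP of finite diameter in which every library of size at most $S^{1+1/18}$ has $1$-effective horizon at least $S^{1/18}$.*

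The MDP in (a) has diameter $\Theta(\sigma^2)$, so small libraries shorten its horizon by at most a constant factor. It has many actions, which Theorem 5.2 permits. Part (b) follows from a theorem of Hesse (2003). Proofs are in Appendix B.

## 7 Conclusion

Small, near-optimal hierarchies exist whenever noise can be corrected and travel can be reversed, and random landmarks are enough to build them. For fixed $k$, $\rho$ and small $\epsilon$, the worst-case horizon left by a subquadratic library of this kind is $\sigma^2$, up to logarithmic factors.

Several questions remain. We have not shown that the exponent $k$ in (2) is necessary. Our tasks share their running cost, so task-dependent dense rewards are not covered. In continuous spaces we prove existence but give no learning guarantee.

## A Meta-Training Proofs

### A.1 Approximate Distances

One argument covers the exact, learned and continuous cases. Fix $0<\theta\le1/4$ and put

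$$\eta=\frac\theta{16},\qquad\delta=\frac\theta{4D},\qquad\iota=\log\frac{SD\sigma}\theta,\qquad\lambda=\frac{c_0\sigma^2\iota}\theta.$$

The state space is partitioned into $S$ cells, which are single states in the tabular case. We write $[s]$ for the cell of $s$.

**Definition A.1.** A *chart* consists of a function $\hat d\ge0$ on pairs of cells and, for each cell $w$, a stationary policy $\pi_w$ and a function $f_w\ge0$ on states. We require $\hat d(u,u)=0$, the triangle inequality for $\hat d$, and the following conditions under the true dynamics.

- **(C1)** $\hat d([s],w)-\sigma\le f_w(s)\le\hat d([s],w)$.
- **(C2)** Under each $\mathbb P(\cdot\mid s,a)$, the function $f_w$ is sub-Gaussian with variance proxy $\sigma^2$.
- **(C3)** $\mathbb Pf_w(s,a)\ge f_w(s)-1-\eta$ for all $(s,a)$, and $\mathbb Pf_w(s,\pi_w(s))\le f_w(s)-1+\eta$ for $s\notin w$.
- **(C4)** $\hat d\le2D$.
- **(C5)** $\hat d(v,u)\le2\rho\,(\hat d(u,v)+\sigma^2)$.

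In a recoverable MDP, $\hat d=d$ and $f_w=d(\cdot,w)$ form a chart for every $\theta$. Indeed, (C3) follows from (1). By condition (a) and the triangle inequality, $f_w$ varies by at most $\sigma$ over the outcomes of any action. Hoeffding's lemma then gives (C2).

### A.2 Trajectories and Waypoints

This subsection does not use (C5).

**Lemma A.2.** *Run $\pi_w$ from a state in cell $u$. Let $x_t=[s_t]$, and let $\tau$ be the first time that $x_t=w$. Then $\mathbb E\tau\le\hat d(u,w)/(1-\eta)$. Moreover, with probability at least $1-\delta$, for all $0\le t'\le t\le\tau$,*

$$\hat d(x_t,w)\le\hat d(u,w)-(1-2\eta)t+\lambda, \tag{3}$$

$$\hat d(x_{t'},x_t)\le(1+2\eta)(t-t')+\lambda. \tag{4}$$

*On this event, $\tau\le(\hat d(u,w)+\lambda)/(1-2\eta)$.*

*Proof.* By (C3), the process $f_w(s_t)+(1-\eta)t$, stopped at $\tau$, is a nonnegative supermartingale. This gives the bound on $\mathbb E\tau$.

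Let $Z_t$ be any supermartingale with $Z_0=0$ whose increments are conditionally sub-Gaussian with variance proxy $\sigma^2$. For $\beta=2\eta/\sigma^2$, the process $\exp(\beta(Z_t-\eta t))$ is a supermartingale. Since $\lambda\ge2\sigma$, the maximal inequality gives

$$\Pr\big(\exists t:\ Z_t>\eta t+\lambda-\sigma\big)\le e^{-\eta\lambda/\sigma^2}=e^{-c_0\iota/16}. \tag{5}$$

Apply (5), up to time $\tau$, to $Z_t=f_w(s_t)-f_w(s_0)+(1-\eta)t$. Together with (C1), this gives (3). Since $\hat d\ge0$, inequality (3) implies the last claim of the lemma. In particular, $\tau\le4D+2\lambda$.

Next, for each cell $v$ and each integer $t'\le4D+2\lambda$, apply (5) from time $t'$ onward to

$$f_v(s_{t'})-f_v(s_t)-(1+\eta)(t-t').$$

This process is a supermartingale by the first part of (C3). When all these bounds hold, we may choose $v=x_t$. By (C1), $f_v(s_t)=0$ and $f_v(s_{t'})\ge\hat d(x_{t'},x_t)-\sigma$. This gives (4).

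We used at most $1+S(4D+2\lambda+1)\le8c_0e^{3\iota}$ events. Since $\iota>1$, for large $c_0$ their total failure probability is at most $e^{-\iota}/4\le\delta$. ∎

**Lemma A.3.** *For all cells $u,v$ and all $m\ge1$, there are cells $u=y_0,\dots,y_m=v$ with*

$$\hat d(y_j,y_{j+1})\le(1+\theta/2)\,\hat d(u,v)/m+4\lambda.$$

*Proof.* Since $\delta<1$, some trajectory of $\pi_v$ from $u$ satisfies (3) and (4). Put $y_j=x_{\lfloor j\tau/m\rfloor}$. Consecutive points are at most $\tau/m+1$ steps apart. Hence

$$\hat d(y_j,y_{j+1})\le\frac{1+2\eta}{1-2\eta}\cdot\frac{\hat d(u,v)+\lambda}m+2+\lambda.$$

The first fraction is at most $1+\theta/2$, and $\lambda\ge2$. ∎

Applied to the exact distances, this proves Lemma 5.1.

### A.3 Building Itineraries

From now on, set

$$\theta=\frac\epsilon{4k},\qquad m=\Big\lceil\frac{25\rho}\theta\Big\rceil,\qquad R=\frac{8m\lambda}\theta,\qquad J_i=(2m\iota)^i.$$

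For large enough $c$ in (2), we have

$$(1+\theta)^{2k}\le e^{\epsilon/2}\le1+\epsilon\qquad\text{and}\qquad4RJ_{k-1}=16c_0\sigma^2\theta^{-2}(2m\iota)^k\le H_{\mathrm{eff}}. \tag{6}$$

Fix a chart and any draw of the landmarks. Call a pair of cells $(u,w)$ a *leg* if at least one of the following holds:

- It is *short*: $\hat d(u,w)\le R$.
- It is *covered*: for some $i$, we have $w\in\mathcal L_i$ and $\hat d(u,\mathcal L_{i+1})>2\hat d(u,w)$.

An *itinerary* is a sequence of consecutive legs. Its length is the sum of their $\hat d$-lengths.

**Lemma A.4.** *A leg $(u,w)$ can be executed from any state in $u$ in expected time at most $\hat d(u,w)/(1-\eta)$, with at most $2R$ decisions in expectation.*

*Proof.* In both cases the agent follows $\pi_w$ until it enters $w$, so Lemma A.2 bounds the time. On a short leg it uses primitive actions, which costs at most $2R$ decisions in expectation.

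Otherwise the leg is covered and $r=\hat d(u,w)>R$. Note that $w\notin\mathcal L_{i+1}$. On the event of Lemma A.2 we have $\tau\le2(r+\lambda)$. Adding (3) and (4) gives, for all $t\le\tau$,

$$\hat d(u,x_t)+\hat d(x_t,w)\le r+4\eta t+2\lambda\le2r.$$

Therefore

$$\hat d(x_t,\mathcal L_{i+1})\ge\hat d(u,\mathcal L_{i+1})-\hat d(u,x_t)>\hat d(x_t,w).$$

So the trajectory stays in $\mathrm{dom}(w)$ until it arrives.

The agent starts the option for $w$. With probability at most $\delta$ the option ends early, and the agent then finishes with primitive actions. The expected number of decisions is at most $1+4D\delta\le2R$. ∎

**Lemma A.5.** *Let $0\le i<k$. Suppose that $\hat d(u,v)\le r\le2D$ and $\hat d(u,\mathcal L_{i+1})>4r$. Then there is an itinerary from $u$ to $v$ of length at most $(1+\theta)^{2i}r$ with at most $J_i$ legs.*

*Proof.* If $i=0$ or $r\le R$, then $(u,v)$ is itself a leg. Otherwise we use induction on $i$ and, for fixed $i$, on the number of halvings needed to bring $r$ to at most $R$. Write $\Gamma=(1+\theta)^{2(i-1)}$.

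Since $r>R$, Lemma A.3 gives cells $u=y_0,\dots,y_m=v$ with

$$\hat d(y_j,y_{j+1})\le r':=(1+\theta)r/m.$$

Note that $\sigma^2\le r'\le r$. Call an index $j<m$ *marked* if $\hat d(y_j,\mathcal L_i)\le4r'$. For each unmarked $j$, the statement for $i-1$ joins $y_j$ to $y_{j+1}$ with length at most $\Gamma r'$ and at most $J_{i-1}$ legs. If no index is marked, concatenating these itineraries gives length at most $\Gamma(1+\theta)r$.

Otherwise let $j$ be the last marked index, and choose $w\in\mathcal L_i$ with $\hat d(y_j,w)\le4r'$. The itinerary has three parts.

*From $u$ to $w$.* We have $\hat d(u,w)\le(j+4)r'\le2r$. Since $\hat d(u,\mathcal L_{i+1})>4r$, the pair $(u,w)$ is covered.

*From $w$ to $y_{j+1}$.* By (C5),

$$\hat d(w,y_{j+1})\le2\rho(4r'+\sigma^2)+r'\le r'':=11\rho r'\le r/2.$$

Moreover, $\hat d(w,\mathcal L_{i+1})>4r-2r\ge4r''$. The statement for the same $i$ and radius $r''$ gives an itinerary of length at most $(1+\theta)^{2i}r''\le22\rho r'$.

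*From $y_{j+1}$ to $v$.* All remaining indices are unmarked, so we use the itineraries found above.

The total length is at most

$$\big(j+4+22\rho+(m-j-1)\Gamma\big)r'\le(m\Gamma+25\rho)r'\le(1+\theta)\Gamma mr'=(1+\theta)^{2i}r.$$

It remains to count legs. Each round of the recursion at level $i$ adds at most $mJ_{i-1}$ legs, and it either stops or at least halves the radius. There are at most $\log_2(2D)$ rounds, followed by at most one short leg. The total is at most $mJ_{i-1}\log_2(4D)\le J_i$. ∎

**Proposition A.6.** *The library built from a chart has expected size at most $kS^{1+1/k}$. For every draw of the landmarks and all cells $u,g$, some high-level policy travels from any state in $u$ to $g$ in expected time at most $(1+\theta)^{2k-1}\hat d(u,g)$, with at most $H_{\mathrm{eff}}$ decisions in expectation.*

*Proof.* The size bound is the argument of Thorup and Zwick (2005). Fix a cell $u$ and a level $i<k-1$. List $\mathcal L_i$ in increasing order of $\hat d(u,\cdot)$. A landmark of this level has $u$ in its domain only if it precedes the first member of $\mathcal L_{i+1}$. The expected number of such landmarks is at most $S^{1/k}$. For the top level, $\mathbb E|\mathcal L_{k-1}|=S^{1/k}$. Summing over levels and cells gives the bound.

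Since $\mathcal L_k=\emptyset$, Lemma A.5 applies with $i=k-1$ and $r=\hat d(u,g)$. Execute its legs in order using Lemma A.4. The claims follow from $1/(1-\eta)\le1+\theta$ and (6). ∎

### A.4 Proving the Existence and Planning Guarantees

*Proof of Theorems 5.2 and 5.5.* In the tabular case, the exact distances form a chart. In the continuous case, concatenating policies gives $f_w(s)\le f_v(s)+d(v,w)$, which proves the triangle inequality for cells. The hypotheses and the Bellman equation give (C1)–(C5). In both cases, apply Proposition A.6 and (6). ∎

*Proof of Corollary 5.3.* By induction, (1) and the triangle inequality give $d(\cdot,g)\le V_{n+1}\le V_n\le D$.

Consider a leg $(u,w)$ with $u\ne w$. If it is covered, then $u\in\mathrm{dom}(w)$, and so $V_{n+1}(u)\le d(u,w)+V_n(w)$. If it is short, Lemma A.2 shows that $\pi_w$ arrives within $\ell=\lceil3R\rceil$ steps with probability at least $1-\delta$. Unrolling $\ell$ backups along $\pi_w$ gives

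$$V_{n+\ell}(u)\le d(u,w)+V_n(w)+\delta D\le(1+\theta)d(u,w)+V_n(w).$$

Apply these inequalities backward along the itinerary of Lemma A.5. After at most $4RJ_{k-1}\le H_{\mathrm{eff}}$ sweeps, the value at $s$ is at most $(1+\theta)^{2k-1}d(s,g)$. ∎

### A.5 Proving the Learning Guarantee

*Proof of Theorem 5.4.* We show that, with probability at least $1-p$, the empirical distances $f_g=\hat d(\cdot,g)$ and the empirical optimal policies form a chart with $\hat d\le d/(1-\eta)$. Proposition A.6 and (6) then complete the proof. We use the leave-one-out idea of Agarwal et al. (2020).

Let $\hat{\mathbb P}$ be the empirical dynamics. For a pair $x=(s,a)$, let $\mathrm{osc}_xF$ be the difference between the largest and smallest values of $F$ on the true outcomes of $x$. If $F$ is finite and independent of the samples at $x$, Hoeffding's inequality gives

$$|(\hat{\mathbb P}-\mathbb P)F(x)|\le\frac\eta{8\sigma}\,\mathrm{osc}_xF \tag{7}$$

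except with probability $2\exp(-N\eta^2/32\sigma^2)$.

For a goal $g$ and a number $z\in[1,2D+1]$, modify the empirical MDP so that $x$ leads directly to $g$ at cost $z$. Let $F_{x,g,z}$ be the optimal cost of reaching $g$ in the modified MDP. It is independent of the samples at $x$. When finite, it is $1$-Lipschitz in $z$, because the modified action is used at most once.

Take a grid of values of $z$ with spacing at most $\eta/8$. By the choice of $N$, with probability at least $1-p$, inequality (7) holds at every $x$ for all functions $d(\cdot,g)$ and all finite $F_{x,g,z}$ with $z$ on the grid. We work on this event.

*Bounding $\hat d$.* We have $\mathrm{osc}_xd(\cdot,g)\le\sigma$. Run the true optimal policy for $g$ in the empirical MDP. By (7), $d(\cdot,g)$ falls by at least $1-\eta$ per step in expectation. Thus $\hat d\le d/(1-\eta)$, which gives (C4).

In particular, $\hat d(y,y')\le2\sigma$ for any two true outcomes of an action. The triangle inequality for $\hat d$ gives $\mathrm{osc}_xf_g\le2\sigma$, and (C2) follows from Hoeffding's lemma.

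*Bounding the Bellman error.* Put $z^*=1+\hat{\mathbb P}f_g(x)$, which lies in $[1,2D+1]$. The function $f_g$ solves the Bellman equation of the MDP modified with cost $z^*$, so $f_g=F_{x,g,z^*}$. For the nearest grid point $z$, the function $F_{x,g,z}$ is within $\eta/8$ of $f_g$ and has oscillation at most $3\sigma$ at $x$. Hence

$$|(\hat{\mathbb P}-\mathbb P)f_g(x)|\le3\eta/8+\eta/4\le\eta.$$

The empirical Bellman equation now gives (C3).

*Concluding.* By (C3), the empirical policy reaches $g$ in the true MDP in expected time at most $f_g(s)/(1-\eta)$. Thus $d\le\hat d/(1-\eta)$. The two comparisons between $d$ and $\hat d$ turn condition (b) into (C5). Condition (C1) is immediate. ∎

## B Meta-Test Proofs

### B.1 Suboptimality Analysis

**Lemma B.1.** *Assume condition (a). Run any policy from $z$ until a stopping time $\tau$ of finite mean, and suppose that $s_\tau$ lies in a set $G$. Then*

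$$\mathbb E\,d(z,s_\tau)\le\mathbb E\tau+\sigma\sqrt{\tfrac12\,\mathbb E\tau\,\log|G|}.$$

*Proof.* Fix $\beta>0$. By (1) and Hoeffding's lemma,

$$\sum_{g\in G}\exp\Big(\beta\big(d(z,g)-d(s_t,g)-t\big)-\beta^2\sigma^2t/8\Big)$$

is a nonnegative supermartingale with initial value $|G|$. Stop it at $\tau$, keep only the term $g=s_\tau$, and apply Jensen's inequality. This gives

$$\mathbb E\,d(z,s_\tau)-\mathbb E\tau\le\frac{\log|G|}\beta+\frac{\beta\sigma^2\,\mathbb E\tau}8.$$

Take the infimum over $\beta$. ∎

*Proof of Theorem 6.2.* Divide the optimal trajectory into segments, each ending with the use of an exit. For a segment starting at $z$, let $W_z$ be its expected number of shared actions and let $q_z$ be the law of its exit. Let $\nu_z$ be the expected number of segments starting at $z$. Then

$$\sum_z\nu_z=n^*,\qquad\sum_z\nu_zW_z=n^*W\le V^*.$$

We may replace the behavior within segments by any other behavior with the same exit laws $q_z$. This preserves every $\nu_z$ and the expected cost paid at exits.

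Write $s_e$ for the state at which exit $e$ is taken. Lemma B.1 gives

$$\mathbb E_{e\sim q_z}d(z,s_e)\le W_z+\sigma\sqrt{\tfrac12W_z\log\min(M,S)}. \tag{8}$$

For (b), draw $e\sim q_z$, travel optimally to $s_e$, and take $e$. Sum (8) with weights $\nu_z$ and apply the Cauchy–Schwarz inequality.

For (a), distinguish two cases. If $W_z\le\sigma^2\epsilon^{-2}\log S$, follow the optimal policy using primitive actions. Otherwise the right side of (8) is at most $(1+\epsilon)W_z$. In that case, draw $e\sim q_z$ and travel to $s_e$ using the library. This takes expected time at most $(1+\epsilon)^2W_z\le(1+3\epsilon)W_z$. In either case the segment uses at most $H_{\mathrm{eff}}+1$ decisions in expectation. Sum with weights $\nu_z$. ∎

### B.2 The Cost of Commitment

*Proof of Proposition 6.3.* A state records a clock $t\in\{0,\dots,mw\}$ and a vector $z\in\mathbb Z^m$, both initially zero. There are two kinds of action.

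- A *forward* action increments $t$ and adds a fair sign to one coordinate. The first $w$ forward actions affect coordinate 1, the next $w$ affect coordinate 2, and so on.
- A *correction* attempts to change one coordinate by $\pm2$, staying among the vectors attainable at the current clock value. It succeeds with probability $1/\sigma$ and otherwise does nothing.

At $t=mw$, the forward action instead leads to a state labeled $\mathrm{sign}(z)\in\{\pm1\}^m$. No coordinate is zero there, because $w$ is odd. Each of these $2^m$ states has an exit to $\ominus$ of cost one. Each also has a deterministic path of length $\lceil\sigma mw\rceil$ back to the start.

Two outcomes of an action differ by at most one correction, so condition (a) holds. Condition (b) holds for some finite $\rho$. The optimal policy only moves forward, which gives $W=mw+1$.

By symmetry, suppose that the agent commits to the all-positive pattern. Let $Z_i$ be the sum of the $w$ random signs added to coordinate $i$ on the first pass. Put

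$$Y=\tfrac12\sum_i\max(-Z_i,0)\le mw.$$

The agent must either make at least $Y$ successful corrections on this pass or use the return path. The expected time spent on corrections is $\sigma$ times their expected number of successes. So the expected excess cost is at least

$$\sigma\,\mathbb EY=\frac{\sigma m}4\,\mathbb E|Z_1|=\Omega(\sigma m\sqrt w)=\Omega\big(\sigma\sqrt{W\log M}\big).\qquad∎$$

### B.3 A Family of Hard Instances

*Proof of Theorem 6.4(a).* Let $n=2^\ell$. There are $n$ *lobby* states $x\in\mathbb F_2^\ell$ and $n$ separate *goal* states $g\in\mathbb F_2^\ell$. For each $x$ and each $a\in\{0,1\}$ there is a *corridor* with states $(x,a,j)$, $1\le j\le q$. Thus $S=2n(q+1)\le n\sigma/4$.

A *reset* sends the agent to a uniformly random lobby state. The actions are as follows.

- At lobby state $x$, action $a\in\{0,1\}$ enters $(x,a,1)$ with probability $1/q$ and otherwise resets.
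- At $(x,a,j)$ with $j<q$, a *walk* changes $j$ by a fair sign. Reaching $j=0$ means a reset.
- At $(x,a,q)$, the agent may move to any goal $g$ with $\langle g,x\rangle=a$. At a goal, the only action is a reset.
- Form an undirected graph in which the lobby is a clique, each corridor is a path, and every $(x,a,1)$ is adjacent to the whole lobby. A *slow move* to a neighbor in this graph succeeds with probability $1/(6q)$ and otherwise does nothing.

Two outcomes of an action are at graph distance at most two, so condition (a) holds with $\sigma=12q$. Slow moves also give $D\le12q^2+2\le\sigma^2$. Hence condition (b) holds with $\rho=1$.

*Choosing the goal.* Say that an option *serves* $g$ if it is defined and plays $\langle g,x\rangle$ at more than $3n/4$ lobby states $x$. Distinct linear functions agree on exactly $n/2$ points, so an option serves at most one goal. Serving every goal therefore requires size greater than $3n^2/4>S^2/\sigma^2$.

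Fix a goal $g$ that no option serves. Call a lobby action or corridor $(x,a)$ *correct* if $a=\langle g,x\rangle$, and *wrong* otherwise.

Consider a high-level policy that starts in the lobby and is $\frac{81}{80}$-optimal for $g$. Up to its first arrival at $g$, let $N_c$, $N_w$, $N_s$ and $N_d$ be the expected numbers of correct lobby actions, wrong lobby actions, slow moves and decisions.

*Few steps can be wasted.* Let $T=2q^2-q+1$. Define $\Psi=j^2+(q-1)j$ on correct corridors, $\Psi(g)=T$, and $\Psi=0$ elsewhere. The expected change in $\Psi$ is:

- exactly one for a correct lobby action, a walk in a correct corridor, or the final move to $g$;
- at most $1/2$ for a slow move;
- at most zero for every other action.

By optional stopping, the optimal time is $T$, and our policy takes expected time at least $T+N_w+N_s/2$. Hence

$$N_w+N_s\le2T/80\le q^2/20.$$

*Many correct actions are needed.* Define $\Phi=j$ on correct corridors, $\Phi(g)=q$, and $\Phi=0$ elsewhere. Its expected change is $1/q$ for a correct lobby action, at most $1/(6q)$ for a slow move, and at most zero otherwise. Therefore

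$$N_c\ge q^2-N_s/6\ge\tfrac{119}{120}q^2.$$

*The library cannot supply them.* A correct lobby action causes a reset with probability at least $1/2$. Any option then running was chosen before the reset and does not serve $g$. So with conditional probability at least $1/4$, the next step is a new decision, a wrong action or a slow move. It follows that $N_d+N_w+N_s\ge N_c/8$. Thus

$$N_d\ge\Big(\frac{119}{960}-\frac1{20}\Big)q^2\ge\frac{q^2}{16}=\Omega(\sigma^2).\qquad∎$$

### B.4 Why Condition (b) Is Needed

We use the following theorem of Hesse (2003). For arbitrarily large $n$, there is a directed graph on $n$ vertices whose largest finite distance remains $\Omega(n^{1/17})$ unless $\Omega(n^{18/17})$ edges of its transitive closure are added.

*Proof of Theorem 6.4(b).* View this graph as a deterministic MDP. Add a one-way path of $4n$ new states, which can be entered from every vertex and whose end leads to every vertex. The diameter is now finite, and $S=5n$.

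A run of an option from a given state is deterministic. If it ends without using the new path, it corresponds to one edge of the transitive closure. A library of size $S^{1+1/18}$ thus supplies $o(n^{18/17})$ such edges. After they are added, some pair $u,v$ that is connected in the original graph still needs $\Omega(n^{1/17})$ edges.

Since $d(u,v)<n$, a policy with expected time at most $2d(u,v)$ avoids the new path with probability at least $1/2$. On that event it makes $\Omega(n^{1/17})$ decisions. For large $n$, its expected number of decisions therefore exceeds $S^{1/18}$. ∎
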